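# Scaling Exponents for Finite Blocklength Coding over a State-Constrained AVC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game between a jammer with a cost budget and an encoder-decoder team without shared randomness, over a finite-alphabet arbitrarily varying channel (AVC) with the average error criterion. The budget is assumed positive and strictly below the Csiszár–Narayan threshold beyond which capacity vanishes. Existing second order results place the logarithm of the largest code size within $O(\sqrt n)$ of $nC$. We show that this square-root law is not universal, and we determine what replaces it. For every such channel the backoff from $nC$ is $O(n^{3/4})$. Its exponent, floored at $1/2$ and taken in the limit of small error probability, exists and has a single-letter formula. For strictly positive channels satisfying a nondegeneracy condition, the exponent is $1/2$, $2/3$ or $3/4$, and linear programs decide which. For every rational $\alpha\in(1/2,3/4]$ we construct a channel whose backoff is $\Theta(n^\alpha)$ at all sufficiently small error probabilities. These channels have infinite dispersion. They satisfy a first order minimax theorem but violate the second order one.

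## I. Introduction

A controller that reaches its plant over a network cannot wait for long codewords, and it must keep working when the network is jammed. Its designer therefore needs to know how quickly the capacity of a jammed channel is approached as the blocklength $n$ grows. Without a jammer, a gap $g$ to capacity requires a blocklength of order at most $g^{-2}$ [2], [3]. Equivalently, the backoff from $nC$ is $O(\sqrt n)$.

Vora and Kulkarni [1] posed the jamming problem as a zero-sum game in which the encoder and decoder may randomize only locally. They considered non-symmetrizable channels, on which the jammer cannot imitate the sender. They showed that the upper and lower values of the game agree at first order and, under a uniqueness assumption, gave a second order minimax theorem on the scale $\sqrt n$.

Often, however, the jammer can imitate the sender and is held back only by the cost of doing so. Csiszár and Narayan [4] found the capacity in this case: the encoder must use inputs that are too expensive to imitate. Kosut and Kliewer [6] obtained a $\sqrt n$ backoff when an optimal input satisfies this requirement with room to spare. That excludes, in particular, every channel on which shared randomness increases capacity. To our knowledge, the rate of convergence for a general state-constrained AVC has not been determined.

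We determine its exponent for every finite AVC whose budget is positive and strictly below the zero-capacity threshold. The exponent is floored at $1/2$ and, as in the definition of dispersion, the error probability tends to zero after $n\to\infty$. A blocklength of order $g^{-4}$ always suffices, and some channels need it. Every rational power between $2$ and $4$ also occurs. On the channels we construct, the lower value of the game tends to zero, while the upper value stays bounded away from zero, throughout a window much wider than $\sqrt n$.

The reason is as follows. At a gap $g$ from capacity, the encoder can typically raise the cost of imitation only $O(g)$ above the budget. The jammer can then afford an imitation that is imperfect on a fraction $O(g)$ of the block. Suppose the imperfection is visible only where both the true and the imitated codeword carry letters that the optimal input does not use. Such letters typically have frequency $O(g)$. This leaves about $ng^2$ useful positions, each supplying evidence of order $g^2$, so the decoder needs $ng^4$ to be large.

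Our converse uses the symmetrizing attack of [4], [12] and the information-spectrum bound of [13]. The new step reduces an arbitrary code to a bounded number of time slots while keeping a constant fraction of its probability. Our achievability scheme combines a robust Hellinger test, in the tradition of Le Cam [14], with the codebook concentration argument of [4], [6]. We sharpen the latter by showing that one state sequence can imitate only boundedly many codewords.

Related second order results include the AVC with shared randomness [7] and the compound channel [8], both on the scale $\sqrt n$. A minimax theorem for compound channels appears in [9]. Other scalings are studied in [10] for channels driven by general state processes, whereas our channels are memoryless. Time sharing has been used to analyze list decoding for constrained AVCs in [11].

Section II gives the preliminaries, and Section III formulates the problem and states the results. Sections IV and V derive the lower and upper bounds. Section VI proves the main theorems, and Section VII concludes.

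## II. Preliminaries

### A. Notation

All alphabets are finite and logarithms are natural. The type of a sequence $x$ is $T_x$, and $x_J$ is its restriction to a set $J$ of coordinates. The symbols $c,c'$ denote positive constants that depend only on the channel, the cost and the budget, and may change from line to line. Any further dependence is shown by a subscript.

The squared Hellinger distance is $h^2(Q,Q')=1-\sum_y\sqrt{Q(y)Q'(y)}$. It is jointly convex and subadditive over products. The total variation distance satisfies $\mathrm{TV}\le\sqrt{2h^2}$.

### B. Arbitrarily varying channel

The channel $W(y|a,\theta)$ is memoryless, with input $a\in\mathcal X$, state $\theta\in\mathcal T$ and output $y\in\mathcal Y$. States have a cost $\ell:\mathcal T\to[0,\ell_{\max}]$, and $\ell(\theta_0)=0$ for some $\theta_0$. A state sequence $\boldsymbol\theta$ is *admissible* if $\sum_i\ell(\theta_i)\le n\Lambda$.

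For a distribution $q$ on $\mathcal T$, let $\ell(q)$ be its mean cost and let $W_q=\sum_\theta q(\theta)W(\cdot|\cdot,\theta)$. Let $I(P,q)$ be the mutual information of $W_q$ with input $P$, and put $I(P)=\min_{\ell(q)\le\Lambda}I(P,q)$.

For a kernel $U(\theta|a)$, define
$$B_U(y|a,a')=\sum_\theta U(\theta|a')W(y|a,\theta),\qquad \ell(a,U)=\sum_\theta U(\theta|a)\ell(\theta),$$
and let $\ell(P,U)=\sum_aP(a)\ell(a,U)$. Thus $B_U(\cdot|a,a')$ is the output law when $a$ is sent and the jammer imitates $a'$. Put
$$e_U(a,a')=h^2\big(B_U(\cdot|a,a'),B_U(\cdot|a',a)\big).$$
We say that $U$ *symmetrizes* the pair $\{a,a'\}$ if $e_U(a,a')=0$. Let $\mathcal U$ be the polytope of kernels that symmetrize every pair, and let $\Lambda_0(P)=\min_{U\in\mathcal U}\ell(P,U)$, with $\min\emptyset=\infty$. Throughout the paper we assume
$$0<\Lambda<\max_P\Lambda_0(P).\tag{1}$$
This includes every non-symmetrizable channel with a positive budget. The capacities without and with shared randomness are [4], [5]
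$$C=\max_{P:\,\Lambda_0(P)\ge\Lambda}I(P)>0,\qquad C_r=\max_PI(P).$$
Since $\Lambda_0$ is concave, we may fix a full-support $P^\circ$ and a number $b^\circ>0$ with $\Lambda_0(P^\circ)>\Lambda+b^\circ$.

### C. Information quantities

A *time-shared input* $\pi=(w_t,P_t)_t$ consists of finitely many slots $t$, with weights $w_t$ summing to one and input distributions $P_t$. A single distribution is the case of one slot. For a family of kernels $U=(U_t)$, define
$$I(\pi)=\min\Big\{\sum_tw_tI(P_t,q_t):\sum_tw_t\ell(q_t)\le\Lambda\Big\},\qquad \ell(\pi,U)=\sum_tw_t\ell(P_t,U_t),$$
$$G(\pi,U)=\sum_{t,a,a'}w_tP_t(a)P_t(a')e_{U_t}(a,a'),\qquad G^*(\pi,b)=\min_{U:\,\ell(\pi,U)\le b}G(\pi,U).$$
The central quantity of the paper is
$$S(g)=\sup\{G^*(\pi,\Lambda-g):I(\pi)\ge C-g\},\qquad 0<g<\Lambda.\tag{2}$$
It measures how well an input within $g$ of capacity can expose an imitation that costs at most $\Lambda-g$.

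**Lemma 2.1.** (a) Three slots suffice in (2). (b) On inputs with three slots, changing the array $(w_tP_t(a))$ by $\delta$ in $L^1$ changes $I(\pi)$ by $O(\delta\log(1/\delta))$.

*Proof.* (a) The minimizations defining $I(\pi)$ and $G^*(\pi,\Lambda-g)$ are convex programs with one constraint, which $\theta_0$ satisfies strictly. Hence there are multipliers $\kappa_1,\kappa_2\ge0$ with
$$I(\pi)=\sum_tw_t\min_q[I(P_t,q)+\kappa_1\ell(q)]-\kappa_1\Lambda,$$
$$G^*(\pi,\Lambda-g)=\sum_tw_t\min_U[G(P_t,U)+\kappa_2\ell(P_t,U)]-\kappa_2(\Lambda-g).$$
By Carathéodory's theorem, three of the slots can be reweighted so as to preserve both sums. By weak duality, neither $I$ nor $G^*$ decreases.

(b) A family $(q_t)$ that is feasible for one input becomes feasible for the other after mixing in $\theta_0$ with weight $O(\delta)$. The resulting joint laws differ by $O(\delta)$, and entropy has modulus of continuity $O(\delta\log(1/\delta))$. ∎

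Let $P^*$ achieve $C$, and call the letters outside its support *unused*. Let $\mathcal U^{(k)}$ be the set of kernels that symmetrize every pair containing at most $k$ unused letters. The *order* of $P^*$ is the least $k\in\{0,1,2\}$ such that
$$\min_{U\in\mathcal U^{(k)}}\ell(P^*,U)\ge\Lambda.$$
It exists because $\mathcal U^{(2)}=\mathcal U$, and it is found by solving two linear programs.

We call the channel *nondegenerate* if $W>0$ and there are $q^*$ with $\ell(q^*)\le\Lambda$, a number $\lambda>0$ and a kernel $U_0\in\mathcal U$ such that:

1. The Lagrangian $\mathcal L(P)=I(P,q^*)+\lambda(\ell(P,U_0)-\Lambda)$ has maximum $C$, attained at a unique $P^*$.
2. The Kuhn–Tucker inequality
$$D\big(W_{q^*}(\cdot|a)\,\|\,P^*W_{q^*}\big)+\lambda(\ell(a,U_0)-\Lambda)\le C\tag{3}$$
is strict whenever $P^*(a)=0$.

Every capacity achieving input has $\mathcal L\ge C$, so $P^*$ is then the only one. These conditions are the usual requirements of uniqueness and strict complementary slackness.

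## III. Problem Formulation

We consider the game of [1] with an equiprobable source, exact reproduction and a budget for the jammer. A stochastic code for $M$ messages consists of an encoder and a decoder, each with private randomness. The jammer chooses a distribution on admissible state sequences and observes neither the message nor the channel input. The payoff is the average probability of error $P_e$. The upper and lower values are
$$\overline\nu(n,M)=\min_{\text{code}}\max_{\text{jammer}}P_e,\qquad \underline\nu(n,M)=\max_{\text{jammer}}\min_{\text{code}}P_e.$$
Let $M^*(n,\epsilon)$ be the largest $M$ with $\overline\nu(n,M)\le\epsilon$. We study the backoff, floored at the classical scale:
$$\Delta(n,\epsilon)=\max\{\sqrt n,\ nC-\log M^*(n,\epsilon)\}.$$
All our upper bounds on $\Delta$ are attained by deterministic codes, and all our lower bounds hold for stochastic codes.

The first two results need no assumption beyond (1).

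**Theorem 3.1.** Assume (1) and let $\epsilon\in(0,1)$. Then $\Delta(n,\epsilon)=O(n^{3/4})$. More precisely, if some capacity achieving input has order $k$, then $\Delta(n,\epsilon)=O(n^{(k+1)/(k+2)})$.

**Theorem 3.2.** Assume (1). The limit in
$$\mu=\max\Big\{2,\ \lim_{g\downarrow0}\frac{\log S(g)}{\log g}\Big\}$$
exists, and $\mu\le4$. Moreover,
$$\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{\log\Delta(n,\epsilon)}{\log n}=\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{\log\Delta(n,\epsilon)}{\log n}=1-\frac1\mu.$$

For nondegenerate channels we determine the backoff up to constant factors.

**Theorem 3.3.** Let a channel satisfying (1) be nondegenerate, and let $P^*$ have order $k$. For every $\epsilon\in(0,1/6)$,
$$\Delta(n,\epsilon)=\Theta\big(n^{(k+1)/(k+2)}\big).$$
The order $k=1$ occurs with three input letters, and the order $k=2$ with four.

Thus $3/4$ cannot be improved in Theorem 3.1. For $k=0$, the lower bound in Theorem 3.3 is only the floor in the definition of $\Delta$.

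Without nondegeneracy, the possible exponents are dense in $[1/2,3/4]$.

**Theorem 3.4.** For every rational $\alpha\in(1/2,3/4]$ there are a finite AVC satisfying (1) and a number $\epsilon_0>0$ with the following properties.

1. $\Delta(n,\epsilon)=\Theta(n^\alpha)$ for every $\epsilon\in(0,\epsilon_0)$.
2. $C=C_r$, and both values of the game tend to $0$ at rates below $C$ and to $1$ at rates above $C$.
3. If $(nC-\log M_n)/\sqrt n\to\infty$ and $nC-\log M_n=o(n^\alpha)$, then
$$\underline\nu(n,M_n)\to0,\qquad \liminf_n\overline\nu(n,M_n)\ge\epsilon_0.$$

## IV. Lower Bound on the Minimax Value

In this section we fix a stochastic code with $M\ge n$ messages and error at most $\epsilon$ against every admissible state sequence. Let $p$ be the law of the transmitted sequence, and put $r_n=n^{-1/2}\log^3n$. The $o(1)$ terms are uniform over codes and attacks. Whenever an attack draws an inadmissible sequence, the jammer replaces it by $(\theta_0,\dots,\theta_0)$.

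### A. Two attacks

**Lemma 4.1.** Let $\sum_i\ell(q_i)\le n\Lambda$, let $R_1,\dots,R_n$ be distributions on $\mathcal Y$, and put $d(x)=\frac1n\sum_iD(W_{q_i}(\cdot|x_i)\|R_i)$. Then
$$p\{x:d(x)\le\tfrac1n\log M-r_n\}\le\epsilon+o(1).$$

*Proof.* Obtain $q_i'$ from $q_i$ by mixing in $\theta_0$ with weight $n^{-1/2}\log n$. Obtain $R_i'$ from $R_i$ by mixing in the uniform law with weight $1/n$. Independent states with laws $q_i'$ are admissible with probability $1-o(1)$, by Chebyshev's inequality.

Consider $\imath=\sum_i\log[W_{q_i'}(Y_i|x_i)/R_i'(Y_i)]$. By convexity of divergence, its mean is at most $nd(x)+O(\sqrt n\log^2n)$. Its variance is $O(n\log^2n)$. So for $x$ in the stated set, $\imath\le\log M-nr_n/2$ with probability $1-o(1)$.

On this event the likelihood of $y$ is at most $Me^{-nr_n/2}\prod_iR_i'(y_i)$. Summing over messages and outputs shows that the event and correct decoding occur together with probability at most $e^{-nr_n/2}$. ∎

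**Lemma 4.2.** Let $\mathcal K\subseteq\mathcal X^n$ have $p(\mathcal K)>0$. Let kernels $U^{(i)}$ satisfy $\sum_i\ell(x_i,U^{(i)})\le n(\Lambda-r_n)$ for all $x\in\mathcal K$. For independent $X,X'\sim p(\cdot|\mathcal K)$, put $\Gamma=\mathbb E\sum_ie_{U^{(i)}}(X_i,X_i')$. Then
$$\epsilon\ge\tfrac12p(\mathcal K)\big(1-\sqrt{2\Gamma}\big)-o(1).$$

*Proof.* The jammer draws a message and input $(m',X')$ from the code, conditioned on $X'\in\mathcal K$. It then draws independent states from $U^{(i)}(\cdot|X_i')$. These are admissible with probability $1-o(1)$.

Given that the true input lies in $\mathcal K$, the true pair $(m,X)$ and the pair $(m',X')$ are independent and identically distributed. If $m\ne m'$, the error probabilities for the two assignments of roles sum to at least one minus the total variation distance between the two output laws. By subadditivity of $h^2$ and Jensen's inequality, this distance has mean at most $\sqrt{2\Gamma}$. Finally, $\mathbb P(m=m')\le1/(Mp(\mathcal K))$. ∎

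In particular, for $U_0\in\mathcal U$ and $g\ge r_n$,
$$p\{x:\ell(T_x,U_0)\le\Lambda-g\}\le2\epsilon+o(1).\tag{4}$$

### B. Imitations exposed only by rare letters

The encoder may try to make rare letters coincide by concentrating them on a few coordinates. The jammer answers by imitating exactly on those coordinates.

**Lemma 4.3.** Let $U_0\in\mathcal U$, let $U_1$ be a kernel, and put $U_\rho=(1-\rho)U_0+\rho U_1$. Let $\mathcal R\subseteq\mathcal X$, $k\in\{1,2\}$ and $A\ge1$. Suppose that $e_{U_\rho}(a,a')\le A\rho^2$ always, and that $e_{U_\rho}(a,a')=0$ unless at least $k$ of $a,a'$ lie in $\mathcal R$. Let $r_n\le g\le1/(2A(A+1))$ and $\eta>0$. If every $x\in\mathcal K$ satisfies
$$\ell(T_x,U_0)\le\Lambda+Ag,\qquad \ell(T_x,U_1)\le\Lambda-1/A,\qquad T_x(\mathcal R)\le\eta,$$
then
$$\epsilon\ge\tfrac12p(\mathcal K)\big(1-c_A\sqrt{ng^2\eta^k}\big)-o(1).$$

*Proof.* We may assume $p(\mathcal K)>0$. Let $s_i=p(x_i\in\mathcal R\,|\,\mathcal K)$, so that $\sum_is_i\le n\eta$. The set $J=\{i:s_i\le2A\ell_{\max}\eta\}$ omits at most $n/(2A\ell_{\max})$ coordinates.

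Use $U_\rho$ on $J$ and $U_0$ elsewhere, with $\rho=2A(A+1)g$. For $x\in\mathcal K$, the mean cost per letter is at most
$$\Lambda+Ag-\frac\rho A+\frac\rho{2A}=\Lambda-g.$$
For $k=1$ we have $\Gamma\le2A\rho^2n\eta$. For $k=2$ we have
$$\Gamma\le A\rho^2\sum_{i\in J}s_i^2\le2A^2\ell_{\max}\rho^2n\eta^2.$$
Now apply Lemma 4.2. ∎

### C. A single-letter bound for every channel

Lemma 4.2 is useful only for sets of constant probability, so we cannot restrict the code to one type. The following lemma takes the place of that step. Its proof is in the Appendix.

**Lemma 4.4.** For each $\delta>0$ there is $N=N(\delta,|\mathcal X|)$ with the following property. For every $n\ge2$ and every law $p$ on $\mathcal X^n$, there are a set $\mathcal K$ with $p(\mathcal K)\ge1/N$ and a partition of the coordinates into at most $N$ slots such that
$$p\{x'\in\mathcal K:x_i'=a\}\le\max\{n^\delta T_{x_J}(a),\,n^{-2}\}\tag{5}$$
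for every slot $J$, every $i\in J$, every letter $a$ and every $x\in\mathcal K$.

We also use Rado's centerpoint theorem [15]. For a finitely supported law on $\mathbb R^D$, it provides a point in the convex hull of the support such that every closed half-space containing the point has probability at least $1/(D+1)$.

**Proposition 4.5.** For each $\delta>0$ there are $\epsilon_\delta,c_\delta>0$ such that the following holds for large $n$. If $r_n\le g\le\min\{C,\Lambda\}/4$ and $\log M^*(n,\epsilon_\delta)\ge n(C-g)$, then $S(2g)\ge c_\delta n^{-1-2\delta}$.

*Proof.* Put $f=1/(N(N|\mathcal X|+1))$ and $\epsilon_\delta=f/8$. Apply Lemma 4.4 to an optimal code. Let $(P_J)_J$ be a centerpoint of the law of $(T_{x_J})_J$ under $p(\cdot|\mathcal K)$, and let $\pi=(|J|/n,P_J)_J$. Each closed half-space containing the centerpoint corresponds to a subset of $\mathcal K$ with $p$-probability at least $f$.

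Suppose that $I(\pi)<C-2g$. Choose minimizing state laws $q_J$, and full-support laws $R_J$ close to $P_JW_{q_J}$. Then $d(x)$ in Lemma 4.1 is a linear function of $(T_{x_J})_J$ whose value at the centerpoint is below $C-2g$. That lemma gives $f\le f/8+o(1)$, a contradiction. Hence $I(\pi)\ge C-2g$.

Now let $U=(U_J)$ satisfy $\ell(\pi,U)\le\Lambda-2g$. The sequences in $\mathcal K$ whose mean imitation cost is at most $n(\Lambda-2g)$ form a set of probability at least $f$. Lemma 4.2, applied to this set, gives $\Gamma\ge1/8$ for large $n$.

The centerpoint is a convex combination of slot types of sequences in $\mathcal K$, so (5) holds with $P_J$ in place of $T_{x_J}$. Therefore
$$\tfrac18\le\Gamma\le f^{-2}\big(n^{1+2\delta}G(\pi,U)+|\mathcal X|^2/n\big).$$
This bounds $G^*(\pi,\Lambda-2g)$ from below, as required. ∎

## V. Upper Bound on the Minimax Value

This section proves the following counterpart of Proposition 4.5.

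**Proposition 5.1.** There is a constant $A_0$, and for each $\epsilon\in(0,1)$ a constant $A_\epsilon\ge1$, with the following property. Suppose $g=g_n\to0$ and $n\min\{S(g),g^2\}\ge A_\epsilon$ for large $n$. Then for large $n$ there is a deterministic code with $\log M\ge n(C-A_0g)$ and error at most $\epsilon$ against every admissible state sequence.

### A. Choice of composition

**Lemma 5.2.** For $g$ as above and large $n$, there is an input $\pi$ with at most three slots such that all $nw_tP_t(a)$ are positive integers and
$$I(\pi)\ge C-cg,\qquad G^*(\pi,\Lambda)\ge c'\min\{S(g),g^2\}.$$

*Proof.* Choose $\pi_1$ with at most three slots, $I(\pi_1)\ge C-g$ and $G^*(\pi_1,\Lambda-g)\ge S(g)/2$. Obtain $\pi_2$ by mixing $P^\circ$ into each slot with weight $s=2g/b^\circ$. Concavity gives $I(\pi_2)\ge C-cg$.

Suppose $\ell(\pi_2,U)\le\Lambda+g$, and put $\bar U=\sum_tw_tU_t$. Then either $\ell(\pi_1,U)\le\Lambda-g$ or $\ell(P^\circ,\bar U)\le\Lambda+b^\circ$. Using convexity of $h^2$ in the second case, we obtain
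$$G^*(\pi_2,\Lambda+g)\ge\min\{(1-s)^2S(g)/2,\ s^2G^*(P^\circ,\Lambda+b^\circ)\}.$$
The constant $G^*(P^\circ,\Lambda+b^\circ)$ is positive, by compactness and the choice of $P^\circ$.

It remains to round $\pi_2=(w_t,P_t)_t$. Take the counts $n_t(a)=\lceil(n-3|\mathcal X|)w_tP_t(a)\rceil$, and add the remaining positions, at most $3|\mathcal X|$ of them, to one count. The slot sizes satisfy $n_t\le nw_t+4|\mathcal X|$. Treating the cases $nw_t\ge1$ and $nw_t<1$ separately gives
$$\frac{n_t(a)n_t(a')}{n\,n_t}\ge c\,w_tP_t(a)P_t(a').$$
Thus rounding reduces $G$ by at most a constant factor. It changes costs by $O(1/n)$ and, by Lemma 2.1, changes $I$ by $O(n^{-1}\log n)$. Both changes are smaller than $g\ge n^{-1/2}$. ∎

Divide the coordinates into slots according to $\pi$. Let $\mathcal C$ be the set of sequences with type $P_t$ on each slot $t$, and let $X$ be uniform on $\mathcal C$. Write $\hat I(x;v)$ for empirical mutual information conditioned on the slot. For a fixed sequence $v$ over $\mathcal Y$ or $\mathcal T$, type counting gives
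$$\mathbb P(\hat I(X;v)\ge u)\le n^ce^{-nu}.\tag{6}$$
If $Y$ is the output for $X$ under an admissible $\boldsymbol\theta$, then
$$\mathbb P(\hat I(X;Y)<I(\pi)-g)\le\frac c{ng^2}.\tag{7}$$

To prove (7), let $q_t$ be the type of $\boldsymbol\theta$ on slot $t$. By nonnegativity of divergence, $n\hat I(X;Y)$ is at least the sum over coordinates of the information densities of $(P_t,W_{q_t})$. This sum has mean at least $nI(\pi)$. For a uniform permutation $\sigma$, Hoeffding's formula [18] gives
$$\mathrm{Var}\sum_iz_{i,\sigma(i)}\le2\sum_i\mathbb Ez_{i,\sigma(i)}^2.$$
Information densities have uniformly bounded second moments. Applying this inequality to their conditional means given $X$, and adding the conditional variances, shows that the sum has variance $O(n)$. Chebyshev's inequality now gives (7).

### B. A pairwise test

Write
$$Q_U(t,a,a',y)=w_tP_t(a)P_t(a')B_{U_t}(y|a,a').$$
For $x'\in\mathcal C$ and an admissible $\boldsymbol\theta$, the slotwise conditional type $U$ of $\boldsymbol\theta$ given $x'$ satisfies $\ell(\pi,U)\le\Lambda$. Let $t(i)$ denote the slot of coordinate $i$.

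**Lemma 5.3.** There are functions $f_t(a,a',y)=-f_t(a',a,y)$ such that $F(x,x',y)=\sum_if_{t(i)}(x_i,x_i',y_i)$ satisfies
$$\mathbb P(F(X,x',Y)\le0)\le e^{-nG^*(\pi,\Lambda)/4}$$
for every $x'\in\mathcal C$ and every admissible $\boldsymbol\theta$.

*Proof.* The function $\Phi(f,U)=\sum Q_Ue^{-f}$ is convex in $f$ and linear in $U$. Pairing the terms for $(a,a')$ and $(a',a)$ shows that its infimum over antisymmetric $f$ is $1-G(\pi,U)$. The kernel families with $\ell(\pi,U)\le\Lambda$ form a compact convex set. By the minimax theorem [17], some $f$ satisfies $\Phi(f,U)\le1-G^*(\pi,\Lambda)/2$ on that whole set.

The Carlen–Lieb–Loss inequality [16] states that, for a uniform permutation $\sigma$ and nonnegative $z_{ij}$,
$$\mathbb E\prod_iz_{i,\sigma(i)}\le\prod_i\big(\mathbb Ez_{i,\sigma(i)}^2\big)^{1/2}.$$
Apply it in each slot to the conditional expectations of $e^{-f/2}$ given $X_i$. Jensen's inequality and the arithmetic-geometric mean inequality then give
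$$\mathbb Ee^{-F(X,x',Y)/2}\le\prod_i\big(\mathbb Ee^{-f_{t(i)}(X_i,x_i',Y_i)}\big)^{1/2}\le\Phi(f,U)^{n/2},$$
where $U$ is the conditional type of $\boldsymbol\theta$ given $x'$. Markov's inequality finishes the proof. ∎

The error of this test may be a small constant, so we can afford a union bound over only boundedly many rivals. The next lemma says that a convincing imitation must carry strictly more than $C$ nats per letter about the imitated word. Its proof is in the Appendix. Here $I(P;U)$ is the mutual information of the kernel $U$ with input $P$.

**Lemma 5.4.** There is $\delta_0>0$, depending only on the channel, cost and budget, with the following property. Suppose $\pi$ has at most three slots, $I(\pi)\ge C-\delta_0$, both $\ell(\pi,U)$ and $\ell(\pi,U')$ are at most $\Lambda$, and
$$|Q_U(t,a,a',y)-Q_{U'}(t,a',a,y)|\le\delta_0\quad\text{for all }t,a,a',y.$$
Then $\sum_tw_tI(P_t;U_t)\ge C+2\delta_0$.

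Given $y$, call $x$ *plausible against* $x'$ if the joint type of $(t(i),x_i,x_i',y_i)_i$ is within $n^{-1/4}$, entrywise, of some $Q_U$ with $\ell(\pi,U)\le\Lambda$. Say that $x$ *beats* $x'$ if both of the following hold:

- $x$ is plausible against $x'$;
- $x'$ is not plausible against $x$, or $F(x,x',y)>0$.

Two sequences cannot beat each other.

Fix an admissible $\boldsymbol\theta$. Call $x'\in\mathcal C$ *heavy* if $\hat I(x';\boldsymbol\theta)\ge C+2\delta_0$, and *light* otherwise. For large $n$,
$$\mathbb P(X\text{ does not beat }x')\le\begin{cases}n^{-2},&x'\text{ light},\\ n^{-2}+e^{-nG^*(\pi,\Lambda)/4},&x'\text{ heavy}.\end{cases}\tag{8}$$

To see this, let $U$ be the conditional type of $\boldsymbol\theta$ given $x'$. The law of $X$ is at most $(n+1)^{3|\mathcal X|}$ times the corresponding product law. By Hoeffding's inequality, the joint type is therefore within $n^{-1/4}$ of $Q_U$, except with probability $n^{-2}$. On this event $X$ is plausible against $x'$. If $x'$ is also plausible against $X$, then Lemma 5.4 shows that $x'$ is heavy. In that case Lemma 5.3 bounds the remaining error.

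### C. The deterministic code

*Proof of Proposition 5.1.* Choose $A_0$ so that $I(\pi)\ge C-(A_0-2)g$. Put
$$M=\lceil e^{n(C-A_0g)}\rceil,\qquad u=C-(A_0-1)g.$$
Draw $X_1,\dots,X_M$ independently and uniformly from $\mathcal C$. The decoder lists the messages with $\hat I(X_m;y)\ge u$. It outputs the listed message whose codeword beats those of all other listed messages, if there is one.

Fix an admissible $\boldsymbol\theta$. When $x$ is sent, let $\beta_0(x)$ be the probability that $\hat I(x;Y)<u$. Let $\beta(x,x')$ be the probability that $\hat I(x';Y)\ge u$ and $x$ does not beat $x'$. Put $\bar\beta(x')=\mathbb E\beta(X,x')$. Then $\bar\beta$ obeys (8). By (6), $M\,\mathbb E\bar\beta(X)\le2n^ce^{-ng}\le1/n$ for large $n$.

We use four properties of the random codebook.

(i) The average of $\beta_0(X_m)$ over $m$ exceeds its mean by at most $1/n$. The same holds for $\beta(X_m,x')$, simultaneously for all $x'\in\mathcal C$. By Hoeffding's inequality, this fails with probability at most $(1+|\mathcal X|^n)e^{-2M/n^2}$.

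(ii) The sum $\Sigma$ of $\bar\beta(X_m)$ over light codewords is at most $n^{-1/2}$. Its terms lie in $[0,n^{-2}]$, so $\mathbb Ee^{n^2\Sigma}\le e^{2n}$. The failure probability is at most $e^{2n-n^{3/2}}$.

(iii) Let
$$Z_m=\min\Big\{1,\sum_{m'<m,\ X_{m'}\text{ light}}\beta(X_m,X_{m'})\Big\}.$$
Then $\mathbb E[Z_m|X_1,\dots,X_{m-1}]\le\Sigma$. By Azuma's inequality, $\frac1M\sum_mZ_m\le\Sigma+1/n$, except with probability $e^{-M/(2n^2)}$. The same holds with $m'>m$, by reversing the order.

(iv) At most $L=\lceil\log|\mathcal T|/\delta_0\rceil$ codewords are heavy. By (6), this fails with probability at most
$$\big(Mn^ce^{-n(C+2\delta_0)}\big)^{L+1}\le e^{-n\delta_0(L+1)}.$$

Since $M$ grows exponentially, each failure probability is $o(|\mathcal T|^{-n})$. Hence one codebook has all four properties for every admissible $\boldsymbol\theta$. Bound missed listings by (i) and (7), light rivals by (ii) and (iii), and heavy rivals by (i), (iv) and (8). The error of this codebook is at most
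$$\frac c{ng^2}+Le^{-nG^*(\pi,\Lambda)/4}+o(1)\le\frac c{A_\epsilon}+Le^{-c'A_\epsilon}+o(1).$$
This is below $\epsilon$ when $A_\epsilon$ is large enough. ∎

## VI. Asymptotics and Minimax Theorems

### A. General channels

*Proof of Theorem 3.1.* Let $P^*$ have order $k$. Obtain $P$ from $P^*$ by mixing in the uniform law with weight $s=g/(C+2\ell_{\max})$. Then $I(P)\ge C-g$.

If $\ell(P,U)\le\Lambda-g$, then $\ell(P^*,U)\le\Lambda-g/2$. So $U$ is at distance at least $cg$ from $\mathcal U^{(k)}$. Hoffman's bound [19] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. Hence some pair with at most $k$ unused letters has $e_U(a,a')\ge cg^2$. If $\mathcal U^{(k)}$ is empty, the same conclusion follows from compactness.

This pair has $P(a)P(a')\ge cs^k$. Consequently, for small $g$,
$$S(g)\ge cg^{k+2}.\tag{9}$$
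Apply Proposition 5.1 with $g$ a large multiple of $n^{-1/(k+2)}$. ∎

*Proof of Theorem 3.2.* By Lemma 2.1, $S$ is definable in the ordered real field with exponentiation. This structure is o-minimal [20], so every definable function of one variable is monotone on some interval $(0,g_0)$ [21]. Thus $\log S(g)/\log g$ has a limit. Since $cg^4\le S(g)\le1$ by (9), the limit lies in $[0,4]$.

For $\mu'>\mu$, take $g=n^{-1/\mu'}$. Then $n\min\{S(g),g^2\}\to\infty$. Proposition 5.1 gives $\Delta(n,\epsilon)=O(n^{1-1/\mu'})$ for every $\epsilon$.

If $\mu=2$, the matching lower bound is the floor in $\Delta$. Otherwise, take $2<\mu'<\mu$ and $\delta>0$ with $1+2\delta<\mu/\mu'$. For $g=n^{-1/\mu'}$ we have
$$S(2g)=n^{-\mu/\mu'+o(1)}=o(n^{-1-2\delta}).$$
Proposition 4.5 gives $\Delta(n,\epsilon)\ge n^{1-1/\mu'}$ for all $\epsilon\le\epsilon_\delta$ and large $n$. Let $\mu'\to\mu$ in both bounds. ∎

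### B. Nondegenerate channels

*Proof of the estimate in Theorem 3.3.* By Theorem 3.1, we need only the lower bound for $k\ge1$. Let $\mathcal R$ be the set of unused letters. By the definition of order, there are $U_1\in\mathcal U^{(k-1)}$ and $\delta>0$ with $\ell(P^*,U_1)<\Lambda-\delta$. Since $W>0$, the kernels $U_0,U_1$ satisfy the two conditions on $e_{U_\rho}$ in Lemma 4.3.

Suppose a code has error at most $\epsilon<1/6$ and $\log M\ge n(C-g)$, where $g=\zeta n^{-1/(k+2)}$. We discard three sets of input sequences.

First, discard those with $\ell(T_x,U_0)\le\Lambda-g$. By (4), they have probability at most $2\epsilon+o(1)$.

Second, apply Lemma 4.1 with $q_i=q^*$ and $R_i=P^*W_{q^*}$, and discard those with $d(x)\le C-2g$. They have probability at most $\epsilon+o(1)$. By (3) and its strictness on $\mathcal R$,
$$d(x)\le C-\lambda(\ell(T_x,U_0)-\Lambda)-cT_x(\mathcal R).$$
Every remaining sequence therefore has $\ell(T_x,U_0)\le\Lambda+c'g$ and $T_x(\mathcal R)\le c'g$.

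Third, consider the compact convex set $\mathcal Z=\{P:\ell(P,U_1)\ge\Lambda-\delta\}$, which does not contain $P^*$. If it is nonempty, let $P_1$ maximize $\mathcal L$ on it, so that $\mathcal L(P_1)<C$. Take $q_i=q^*$ and $R_i=P_1W_{q^*}$. First-order optimality of $P_1$ gives
$$d(x)+\lambda(\ell(T_x,U_0)-\Lambda)\le\mathcal L(P_1)\qquad\text{whenever }T_x\in\mathcal Z.$$
By Lemma 4.1, the remaining sequences with type in $\mathcal Z$ have probability at most $\epsilon+o(1)$. Discard them too.

The surviving set has probability at least $1-4\epsilon-o(1)$ and satisfies Lemma 4.3 with $\eta=c'g$. For small $\zeta$ this gives
$$\epsilon\ge\tfrac12(1-4\epsilon)\big(1-c\,\zeta^{(k+2)/2}\big)-o(1).$$
Since $\epsilon<1/6$, this is false when $\zeta$ is small enough and $n$ is large. ∎

### C. Flagged adder channels

In all our examples $\Lambda=3/4$. Let $I_+(s,q)$ be the mutual information between a Bernoulli($s$) bit and its integer sum with an independent Bernoulli($q$) bit. Put $C_0=\min_{0\le q\le1}I_+(\Lambda,q)>0$, and let $q^*$ be a minimizer. The function $I_+(\Lambda,\cdot)$ is convex and has derivative $(2\Lambda-1)\log2>0$ at $q=\Lambda$. Hence $q^*<\Lambda$.

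At $(\Lambda,q^*)$, write the divergence between the output law given the bit $b$ and the unconditional output law as
$$D_b=C_0-\lambda(b-\Lambda),\qquad b\in\{0,1\}.\tag{10}$$
Then $I_+(s,q^*)\le C_0-\lambda(s-\Lambda)$, with equality only at $s=\Lambda$. Moreover $\lambda>0$, because
$$\min_qI_+(\tfrac12,q)=\tfrac12\log2>I_+(\Lambda,\tfrac12)\ge C_0.$$

In a *flagged adder*, each letter $a$ and each state $\theta$ carries a bit, $b(a)$ or $b(\theta)$. The output consists of $b(a)+b(\theta)$ and a flag in $\{-1,1\}$ with mean $\gamma(a,\theta)/2$. States $0$ and $1$ carry the bits $0$ and $1$ and have $\gamma=0$. State $1$ costs one, and every other state costs zero. Unlisted values of $\gamma$ are zero. If the jammer uses state $1$ with probability $q^*$ and state $0$ otherwise, letter $a$ has divergence $D_{b(a)}$.

In the next two examples, the letter and state $0$ carry the bit $0$, and all others carry the bit $1$. Symmetrizing the pair $\{0,1\}$ therefore forces $U(0|1)=0$.

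**Order one.** Take $\mathcal X=\mathcal T=\{0,1,2\}$ and $\gamma(2,2)=1$. Symmetrizing $\{1,2\}$ forces $U(2|1)=0$, and so $U(1|1)=1$. On the other hand, the map $0\mapsto0$, $1\mapsto2$, $2\mapsto2$ symmetrizes $\{0,1\}$ at zero cost.

**Order two.** Take $\mathcal X=\{0,1,2,3\}$, $\mathcal T=\{0,\dots,4\}$ and
$$\gamma(2,2)=\gamma(1,4)=1,\qquad\gamma(3,3)=\gamma(3,4)=-1.$$
Equating the flag means for the pairs $\{2,3\}$, $\{1,2\}$ and $\{1,3\}$ gives
$$U(2|3)=-U(3|2)-U(4|2),\qquad U(2|1)=U(4|2),\qquad U(4|3)=-U(3|1)-U(4|1).$$
All these entries vanish, so again $U(1|1)=1$. But the map $0\mapsto0$, $1\mapsto2$, $2\mapsto4$, $3\mapsto3$ has zero cost and symmetrizes every pair except $\{2,3\}$.

In both examples the map $U_0:a\mapsto a$ belongs to $\mathcal U$, so $\Lambda_0(P)=P(1)$ and (1) holds. By (10),
$$\mathcal L(P)\le C_0-\lambda P\{a\ge2\}.$$
The maximum $C_0$ is attained only at the Bernoulli($\Lambda$) law $P^*$ on $\{0,1\}$. Also $I(P^*)=C_0$. Thus $C=C_0$, inequality (3) is strict on the unused letters, and the orders are as stated.

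To make $W$ positive, replace the sum by a uniform symbol with a small probability. This noise is an invertible linear map, so it does not change which pairs a kernel symmetrizes. It also preserves the strict inequalities that gave $q^*<\Lambda$ and $\lambda>0$. Both channels are then nondegenerate, which completes the proof of Theorem 3.3.

### D. All rational exponents

We add states that force a chosen set of letters to have frequency $O(g^{j/m})$. They do so through a chain of quadratic inequalities, a device familiar from conic representations of rational powers [22].

*Proof of Theorem 3.4.* Write $1/(1-\alpha)=2+2j/m$ with integers $1\le j\le m$, and put $\epsilon_0=1/(m+5)$.

**The channel.** An input letter is a triple
$$(b,z,l)\in\{0,1\}\times\mathbb Z_3\times\{0,\dots,m\}.$$
We call $l$ its label. Let $\Pi_b$ be the class of letters with bit $b$ and label $j$, and let $O_b$ be the class of the other letters with bit $b$.

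There are four flagged adder states $0,0',1,1'$, with bits $0,0,1,1$. Put
$$\gamma(a,1')=1\ \text{on }\Pi_0,\qquad\gamma(a,0')=1\ \text{on }O_1,\qquad\gamma(a,0')=-1\ \text{on }\Pi_1.$$

There are also zero-cost *ternary states* $(i,0)$ and $(i,1)$, for $1\le i\le m$. In these states the output is $(i,\,z+Z\bmod3)$, and these outputs are distinct from the adder outputs. Choose $s\in(0,1/3)$ so that $N=(1-2s,s,s)$ has entropy $\log3-C_0$. The noise $Z$ has law $N$, except in the following cases.

| State | Label | Law of $Z$ |
|---|---|---|
| $(i,1)$ | $i$ | the average of $N$ and the uniform law |
| $(i,1)$, with $i<m$ | $i-1$ | $N+(0,v,-v)$ |
| $(i,0)$ or $(i,1)$, with $i<m$ | $i+1$ | the point mass at $0$ |

Here $v\in(0,s)$ is small enough that every noise law has its unique mode at $0$.

Suppose the jammer uses $(i,1)$ with probability $\tau$ and $(i,0)$ otherwise. If the label frequencies are $p_l$, the mean divergence from the uniform output law is $C_0+F_i(\tau)$, where
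$$F_i(\tau)=\varphi(\tau)p_{i-1}-\psi(\tau)p_i+\kappa p_{i+1}\quad(i<m),\qquad F_m(\tau)=-\psi(\tau)p_m.\tag{11}$$
Here $\kappa=\log3-C_0$, $\psi$ is the entropy gain due to the first row of the table, and $\varphi$ is the entropy loss due to the second. Entropy is strongly concave, and its derivative at $N$ in the direction $(0,v,-v)$ vanishes. So for some $A\ge1$ and all $\tau\in[0,1]$,
$$\tau^2/A\le\varphi(\tau)\le A\tau^2,\qquad \tau/A\le\psi(\tau)\le A\tau.$$

**A good input.** For small $g$, let $P$ make $b,z,l$ independent, with $b$ Bernoulli($\Lambda$) and $z$ uniform. Give the labels the probabilities
$$p_l=K^{l^2}(\vartheta g^{1/m})^l\quad(l\ge1),\qquad p_0=1-\sum_{l\ge1}p_l\ge\tfrac12.$$
For $i<m$ we have $F_i(\tau)\ge\kappa p_{i+1}-A^3p_i^2/(4p_{i-1})$, which is nonnegative if $K$ is large. We then choose $\vartheta$ so small that $F_m\ge-g$.

The output reveals whether an adder state was used and, if not, the index $i$. Thus $I(P,q)$ is an average of an adder term, which is at least $C_0$, and terms $C_0+F_i(\tau)$. It follows that $I(P)\ge C_0-g$.

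Now fix a kernel $U$. For each two of the classes $O_0,O_1,\Pi_0,\Pi_1$, consider the conditional mean under $P\times P$ of $\mathrm{TV}(B_U(\cdot|a,a'),B_U(\cdot|a',a))$. Let $\omega$ be the largest of these means. Each class has probability at least $p_j/4$, so the Cauchy–Schwarz inequality gives
$$\omega\le c\sqrt{G(P,U)}/p_j.$$

Write $\bar U$ for averages of $U$ over a class. The sum $0$ cannot occur when a letter with bit $1$ is sent. Comparing with $O_0$ shows that $\bar U(\{0,0'\}|O_1)\le\omega$ and $\bar U(\{0,0'\}|\Pi_1)\le\omega$. Next compare flag means, taking the flag to be zero on ternary outputs. This gives
$$|\bar U(1'|O_1)-\bar U(0'|\Pi_0)|\le4\omega,\qquad \bar U(1'|\Pi_1)+\bar U(0'|\Pi_0)\le4\omega.$$

Let $\chi$ be the probability of a ternary state under $P$ and $U$. Take letters $a,a'$ with $z\ne z'$, and consider the probability of a ternary output with symbol $z$ minus that of one with symbol $z'$. When $a$ is sent and $a'$ is imitated, this difference is at least $c\,U(\text{ternary}|a')$. When the roles are exchanged it is nonpositive. Averaging gives $\chi\le c\sqrt{G(P,U)}$. Altogether,
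$$\sum_{a:\,b(a)=1}P(a)U(1|a)\ge\Lambda(1-9\omega)-\chi\ge\Lambda-c\sqrt{G(P,U)}/p_j.\tag{12}$$

Since $P$ has full support, (12) shows that every $U\in\mathcal U$ maps every letter with bit $1$ to state $1$. The map $U_0:a\mapsto b(a)$ belongs to $\mathcal U$. Hence $\Lambda_0$ equals the probability of the bit $1$, and (1) holds.

Letting $g\downarrow0$ gives $C\ge C_0$. The state $(m,0)$ defines a channel of capacity $C_0$, so $C=C_r=C_0$. Finally, (12) gives
$$S(g)\ge cg^2p_j^2\ge c'g^{1/(1-\alpha)}.$$
Proposition 5.1 now yields $\Delta(n,\epsilon)=O(n^\alpha)$.

**The converse.** Suppose a code has error at most $\epsilon<\epsilon_0$ and $\log M\ge n(C-g)$, where $g=\zeta n^{\alpha-1}$. Put $\tau_m=1$ and $\tau_i=\sigma_ig^{1/m}$ for $i<m$, with constants $\sigma_i$ chosen below.

Apply (4). Then apply Lemma 4.1 to the adder attack in (10) and to the $m$ attacks in (11). Outside a set of probability at most $(m+3)\epsilon+o(1)$, the input sequence satisfies
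$$\Lambda-g<\ell(T_x,U_0)\le\Lambda+2g/\lambda,\qquad F_i(\tau_i)\ge-2g\quad(1\le i\le m),$$
where the $p_l$ in $F_i$ are now the label frequencies of $x$.

Put $\xi_l=p_l/g^{l/m}$. Then $\xi_0\le1$, $\xi_m\le2A$, and
$$\sigma_i\xi_i\le A^2\sigma_i^2\xi_{i-1}+A(\kappa\xi_{i+1}+2)\qquad(1\le i<m).\tag{13}$$
We claim that $\xi_i\le K_i(\xi_{i+1}+1)$ for constants $K_i$ and $0\le i<m$. This holds for $i=0$ with $K_0=1$. Given $K_{i-1}$, choose $\sigma_i=1/(2A^2K_{i-1})$. Then (13) gives
$$\xi_i\le1+\frac{2A}{\sigma_i}(\kappa\xi_{i+1}+2),$$
which proves the claim. The constants do not depend on $x$, $n$ or $\zeta$. Working backwards from $\xi_m\le2A$ shows that $p_j\le cg^{j/m}$.

Let $U_1$ map $O_1$ to $1'$ and $\Pi_0$ to $0'$, and agree with $U_0$ elsewhere. Its cost is $T_x(\Pi_1)=o(1)$. It symmetrizes every pair except those with one letter in $\Pi_0$ and the other in $\Pi_1$. On those pairs $e_{U_\rho}\le c\rho^2$, since the sums agree and the flag probabilities lie in $[1/4,3/4]$.

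Apply Lemma 4.3 with $\mathcal R=\Pi_0\cup\Pi_1$, $k=2$ and $\eta=cg^{j/m}$. For small $\zeta$ it gives
$$\epsilon\ge\tfrac12\big(1-(m+3)\epsilon\big)\big(1-c\,\zeta^{1+j/m}\big)-o(1).$$
Since $\epsilon<1/(m+5)$, this is false when $\zeta$ is small enough and $n$ is large. This proves part 1.

**The two values.** At rates below $C$, both values tend to zero by [4]. At rates above $C$, both tend to one by the strong converse for the fixed state $(m,0)$. This proves part 2.

In part 3, the bound on $\overline\nu$ follows from part 1. The lower value is at most the worst-case error of any code with shared randomness. Put $2g=C-\frac1n\log M_n$, so that $ng^2\to\infty$. Draw independent codewords of a type $P$ with $I(P)\ge C_r-O(n^{-1}\log n)$, and decode to the unique codeword with $\hat I\ge I(P)-g$. Bounds (6) and (7) hold for every composition, and show that the error tends to zero uniformly over admissible state sequences. ∎

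## VII. Conclusion

When a jammer is prevented from imitating the sender only by its budget, the speed of convergence to capacity can be governed by the difficulty of exposing a slightly imperfect imitation. Under (1), the function $S$ measures this difficulty and determines the small-error exponent of the floored backoff. The worst order is exactly $n^{3/4}$, and every rational exponent in $(1/2,3/4]$ occurs. In particular, a first order minimax theorem for this game does not imply a second order one.

Several questions remain. We have not determined the leading constants, whether the exponent is always rational, or whether the limit in $\epsilon$ in Theorem 3.2 is always reached at some positive $\epsilon$.

## Appendix

*Proof of Lemma 4.4.* Put $B=n^{\delta/2}$ and $L=\lceil4/\delta\rceil$. We maintain a set $\mathcal K$, a partition into open and closed slots, and integers $l(J,a)\in\{0,\dots,L\}$ such that
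$$p\{x\in\mathcal K:x_i=a\}\le B^{-l(J,a)}\qquad\text{for all }i\in J.\tag{14}$$
Initially $\mathcal K=\mathcal X^n$, there is one open slot, and all the integers are zero. Shrinking $\mathcal K$ preserves (14).

Take an open slot $J$. Call $x$ *deficient in* $a$ if $l(J,a)<L$ and $T_{x_J}(a)\le B^{-l(J,a)-2}$. By the pigeonhole principle, we can shrink $\mathcal K$, keeping at least a fraction $1/(|\mathcal X|+1)$ of its probability, so that one of two cases holds.

In the first case, no $x\in\mathcal K$ is deficient in any letter. We then close $J$.

In the second case, every $x\in\mathcal K$ is deficient in the same letter $a$. The left side of (14) then has average at most $B^{-l(J,a)-2}$ over $i\in J$. So it exceeds $B^{-l(J,a)-1}$ only on a set $J''$ of size at most $|J|/B$. Replace $J$ by the open slots $J''$ and $J\setminus J''$, dropping a slot if it is empty. Both inherit the integers of $J$, except that the integer for $a$ increases by one on $J\setminus J''$.

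Along any branch of the resulting binary tree there are at most $|\mathcal X|L$ increases and at most $2/\delta$ size reductions by the factor $B$. Hence the total number of steps is bounded in terms of $\delta$ and $|\mathcal X|$. This bounds both the number of slots and $1/p(\mathcal K)$.

At the end every slot is closed. If $l(J,a)=L$, then (14) gives the bound $n^{-2}$. Otherwise $B^{-l(J,a)}<B^2T_{x_J}(a)$ for every $x\in\mathcal K$. This proves (5). ∎

*Proof of Lemma 5.4.* Suppose no $\delta_0$ works. By compactness and Lemma 2.1(b), there are $\pi,U,U'$ with both costs at most $\Lambda$ such that
$$I(\pi)\ge C,\qquad Q_U(t,a,a',y)=Q_{U'}(t,a',a,y),\qquad\sum_tw_tI(P_t;U_t)\le C.$$
Let $V$ be a slot drawn from $(w_t)$. Given $V$, let $X,X'$ be independent with law $P_V$. Draw $\Theta\sim U_V(\cdot|X')$ and then $Y\sim W(\cdot|X,\Theta)$.

Put $q_t=P_tU_t$ and $q_t'=P_tU_t'$. Both families satisfy the budget. Given $V=t$, the channel from $X$ to $Y$ is $W_{q_t}$. By the identity between $Q_U$ and $Q_{U'}$, the channel from $X'$ to $Y$ is $W_{q_t'}$. Data processing gives
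$$C\ge I(X';\Theta|V)\ge I(X';Y|V)\ge I(\pi)\ge C.$$
So equality holds throughout, and this has two consequences.

First, the posterior law of $X'$ given $(V,Y)$ equals its posterior law given $(V,\Theta)$, almost surely. Denote this random distribution by $\varrho$. Since $X$ is independent of $\Theta$ given $V$, we have $\mathbb E[\varrho(X)/P_V(X)]\le1$. By Jensen's inequality,
$$\mathbb E\log\frac{\varrho(X)}{P_V(X)}\le0.$$

Second, $(q_t')$ attains the minimum defining $I(\pi)$. So the derivative of $\sum_tw_tI(P_t,\cdot)$ at $(q_t')$ in the direction of $(q_t)$ is nonnegative. Along this segment the input and output marginals in each slot are constant. The derivative therefore equals
$$\mathbb E\log\frac{\varrho(X)}{P_V(X)}-C,$$
with the value $-\infty$ allowed. This is at most $-C<0$, a contradiction. ∎
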